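\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathpartir}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\chk}{\Leftarrow}
\newcommand{\syn}{\Rightarrow}
\newcommand{\To}{\rightsquigarrow}
\newcommand{\lolli}{\multimap}
\newcommand{\wand}{\mathbin{-\!\!*}}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mY}{\mathsf{Y}}
\newcommand{\mZ}{\mathsf{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\mode}{\mathrm{mode}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\case}[1]{\par\smallskip\noindent\emph{Case} #1.\ }

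\title{Linear, Ordered, and Bunched Function Types\\ as Refinement Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Substructural logical frameworks extend LF with new kinds of hypotheses and
with rules that divide them among subterms. The system LFR of Lovas and
Pfenning extends LF with finitely many sorts for each type family, and has
only ordinary hypotheses. We show that every type of Linear LF and of Ordered
LF translates to a sort with exactly the same canonical terms. The same holds
for the two function types of bunched logic, for terms with no free bunched
variables. Terms are left unchanged, and the number of sorts per type family
depends only on the framework. The target is LFR as published, extended with
products when the source has additive conjunction or its unit.

We also find the exact limit of such interpretations in a standard family of
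frameworks. These have left and right implications indexed by a finite poset
of modes with a least element. Each mode admits some of weakening, exchange,
and two-sided non-local contraction, and types depend on unrestricted
variables only. The types of such a framework are definable by sorts if and
only if every mode with contraction has exchange. In the presence of the
additive unit there is one more condition: the modes with no structural rules
must be totally ordered.
\end{abstract}

\section{Introduction}

The logical framework LF \cite{HHP93} represents the hypotheses of an object
logic by its own variables. These may be dropped, permuted, and reused, so the
method does not apply directly to logics that restrict the use of hypotheses.
One response has been to build a new framework for each restriction, such as
Linear LF \cite{CP02} and Ordered LF \cite{Pol01}. Each has its own form of
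context and needs its own metatheory.

Refinement types were added to LF for a different purpose. In the system LFR
of Lovas and Pfenning \cite{LP10}, a signature may declare finitely many
\emph{sorts} refining a type family, and may give a constant several sorts at
once by means of an intersection. The intended uses are subsets such as the
even numbers, or the values of a programming language. Lovas and Pfenning
observe that variable binding and dependent types take LFR beyond tree
automata, but they do not determine how far.

In this paper we show that LFR is expressive enough to contain the linear and
ordered frameworks. As a first example, consider the usual representation of
untyped $\lambda$-terms.
\begin{quote}
$\id{tm}:\mathsf{type}.$\qquad
$\id{app}:\id{tm}\to\id{tm}\to\id{tm}.$\qquad
$\id{lam}:(\id{tm}\to\id{tm})\to\id{tm}.$
\end{quote}
Two sorts suffice to isolate the linear terms.
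\begin{quote}
$\id{no}\sqsubset\id{tm}.$\quad $\id{one}\sqsubset\id{tm}.$\\
$\id{app}::(\id{no}\to\id{no}\to\id{no})\wedge
 (\id{one}\to\id{no}\to\id{one})\wedge(\id{no}\to\id{one}\to\id{one}).$\\
$\id{lam}::\bigl(((\id{no}\to\id{no})\wedge(\id{one}\to\id{one}))
 \to\id{no}\bigr)\wedge\bigl((\id{no}\to\id{one})\to\id{one}\bigr).$
\end{quote}
Think of a variable of sort $\id{one}$ as marked. The sorts count marked
occurrences, and the intersection in the argument of $\id{lam}$ gives every
bound variable a turn at being marked. A closed term therefore has sort
$\id{no}$ exactly when it is linear. The sort
$(\id{no}\to\id{no})\wedge(\id{one}\to\id{one})$ plays the part of the linear
function type $\id{tm}\lolli\id{tm}$.

The ideas in this example have precedents. Crary \cite{Cra10} represents
linear and modal logics in LF by checking one variable at a time. The checks
are judgments whose proofs become part of the encoding, and the method has
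since been applied to session types \cite{SKP23}. Moreau and Nguy\~{\^e}n
\cite[Example~2.4]{MN24} use a count like ours to show that the affine untyped
terms are a regular language in the sense of Salvati \cite{Sal09}, a notion
that can be defined by intersection types. The use of finitely many marks to
constrain the positions of variables goes back to undecidability proofs of
Loader \cite{Loa01} and Urzyczyn \cite{Urz09}.

The closest earlier work is Reed's hybrid framework \cite{Ree09}, which
contains Linear LF. It labels types with elements of a free commutative monoid
and defines $A\lolli B$ by quantifying over the labels, following Urquhart's
semantics \cite{Urq72}. Aberl\'e, Martens, and Pfenning \cite{AMP25} use
clauses of the same form in a logical relation for ordered types. Our
translation uses these clauses too. To remain inside LFR, however, it must
replace the free monoid by a \emph{finite} one, so that the quantifier becomes
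an ordinary intersection. Soundness is unaffected by this replacement. The
difficulty is completeness: a single finite monoid has to reject every
ill-typed term over every signature, although it cannot keep the variables of
a large term apart.

We settle when this can be done for a family of frameworks $\LF(\M)$ modeled
on non-commutative logic with subexponentials \cite{KKNS19}. Here $\M$ is a
finite poset of modes with a least element, each mode admitting some of
weakening, exchange, and two-sided non-local contraction. The connectives are
unrestricted $\Pi$, left and right implication at each mode, $\with$, and
$\top$. Our main result (Theorem~\ref{thm:class}) is that the canonical terms
of each type of $\LF(\M)$ form a sort if and only if
\begin{enumerate}
\item every mode with contraction has exchange, and
\item the modes with no structural rules are totally ordered.
\end{enumerate}
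Without $\top$, the first condition alone is necessary and sufficient. When
the conditions hold, one finite monoid gives a compositional translation of
all signatures. This covers Linear LF, Ordered LF, and their extensions by
affine and relevant implications. When the conditions fail, no choice of sorts
works, whether or not it comes from a monoid. We also show that four sorts per
type family capture the two function types of bunched logic, for terms with no
free bunched variables (Theorem~\ref{thm:bunched}). Throughout, $\with$ and
$\top$ require the evident extension of LFR with products. The other
connectives require no extension.

We begin by describing the systems, with a second example
(Section~\ref{sec:systems}). We then give the interpretation and prove it
correct (Section~\ref{sec:interp}), show that its hypotheses are necessary
(Section~\ref{sec:limits}), and adapt it to bunched contexts
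(Section~\ref{sec:bunched}). We close with some open questions
(Section~\ref{sec:conclusion}).

\section{Systems and Examples}\label{sec:systems}

\subsection{LF with Refinements}

All of our systems share the canonical terms of LF with products.
\begin{align*}
R &::= c\mid x\mid R\,N\mid \pi_1R\mid\pi_2R &&\text{atomic terms}\\
M,N &::= R\mid \lambda x.\,N\mid\langle N_1,N_2\rangle\mid\langle\rangle
 &&\text{normal terms}
\end{align*}
Atomic terms synthesize types ($R\syn A$) and normal terms are checked against
them ($N\chk A$). An atomic term is checked only at an atomic type
$P=a\,N_1\ldots N_k$, so well-typed terms are $\eta$-long. We write $[N/x]$
for hereditary substitution, leaving its type index implicit.

LFR \cite{LP10} classifies well-typed terms further by sorts, and classifies
sort families by classes.
\begin{align*}
S,T &::= s\,N_1\ldots N_k\mid\Pi x{::}S.\,T\mid S\wedge T\mid\top\mid S\times T
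 &&\text{sorts}\\
L &::= \mathsf{sort}\mid\Pi x{::}S.\,L\mid L_1\wedge L_2\mid\top
 &&\text{classes}
\end{align*}
A signature is finite. Besides LF declarations it contains sort families
$s\sqsubset a::L$, inclusions $s_1\le s_2$, and sorts for constants $c::S$.
The rules appear in Appendix~\ref{app:rules}. Products are our only addition
to the published system.

\begin{defi}[Definability]
Let $X$ be a set of closed terms of type $A$ over an LF signature $\Sigma$. We
say that $X$ is \emph{definable by a sort} if there are a well-formed LFR
signature containing $\Sigma$ and a sort $S\sqsubset A$ such that a closed
$\Sigma$-term of type $A$ lies in $X$ exactly when it checks against $S$.
\end{defi}

\subsection{Example: Ordered Terms}

Call a binder of an untyped term \emph{ordered} if its variable occurs exactly
once, and to the right of all other free variables of the body. This condition
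relates each variable to arbitrarily many others. Still, it can be tested with
three sorts $l,z,r\sqsubset\id{tm}$.
\begin{quote}
$\id{app}::(l\to l\to l)\wedge(r\to r\to r)\wedge(l\to z\to z)
 \wedge(z\to r\to z).$\\
$\id{lam}::\bigl(((l\to l)\wedge(z\to z))\to l\bigr)\wedge
 \bigl((r\to z)\to z\bigr)\wedge\bigl((r\to r)\to r\bigr).$
\end{quote}
Give each free variable one of the three sorts, and read the free occurrences
from left to right as a word. An induction on terms shows three things. A term
has sort $r$ iff its word is in $r^*$. It has sort $l$ iff its word is in
$l^*$ and all its binders are ordered. It has sort $z$ only if its word is in
$l^*zr^*$, and the converse holds when all its binders are ordered.

The closed terms of sort $l$ are thus the ordered ones. The test singles out
one variable and remembers only on which side of it the others belong. We will
use the same idea in general.

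\subsection{Substructural Frameworks}

A \emph{mode system} is a finite poset $\M$ with a least element $0$, together
with a monotone map $\sigma$ from $\M$ to subsets of
$\{\mathrm W,\mathrm E,\mathrm C\}$. A context $\Gamma$ declares
\emph{unrestricted} variables $x{:}A$ and \emph{resource} variables
$x{:}_mA$, where $m=\mode(x)$ is in $\M$. The resources available to a term
form a word $w$ of resource variables, possibly with repetitions. We write
$w\ge m$ if every variable of $w$ has mode at least $m$.

The structural rules, read from conclusion to premise, generate a preorder
$\To$ on words. A rule applies to $x$ when its name is in $\sigma(\mode(x))$.
\[
\begin{array}{lll}
(\mathrm W) & u\,x\,v\To u\,v\\
(\mathrm E) & u\,x\,v\,t\To u\,v\,x\,t & \quad u\,v\,x\,t\To u\,x\,v\,t\\
(\mathrm C) & u\,x\,v\,t\To u\,x\,v\,x\,t & \quad u\,v\,x\,t\To u\,x\,v\,x\,t
\end{array}
\]
Contraction is non-local, as in \cite{KKNS19}. Copying a variable and deleting
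the original moves it, so we require $\mathrm E\in\sigma(m)$ whenever
$\mathrm W,\mathrm C\in\sigma(m)$. A mode $m$, or a variable of that mode, is
\emph{weakenable} if $\mathrm W\in\sigma(m)$, \emph{mobile} if
$\mathrm E\in\sigma(m)$, and \emph{rigid} if $\sigma(m)=\emptyset$.

The framework $\LF(\M)$ has the following types and kinds.
\[
A,B ::= P\mid\Pi x{:}A.\,B\mid A\lolli^d_mB\mid A\with B\mid\top
\qquad\qquad K ::= \mathsf{type}\mid\Pi x{:}A.\,K
\]
The direction $d\in\{\triangleright,\triangleleft\}$ says at which end of the
word a new resource goes. In any monoid we write
$p\cdot_\triangleright q=pq$ and $p\cdot_\triangleleft q=qp$. The typing rules
are in Figure~\ref{fig:rules}.

Types and kinds are formed using unrestricted variables only. An atomic type
$a\,N_1\ldots N_k$ is well formed when its indices check, with the empty word
$\varepsilon$, against the successive domains of the kind of $a$. The other
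formation rules are componentwise, and contexts and signatures are formed as
in LF.

\begin{figure}
\begin{mathpar}
\inferrule{h{:}A\in\Sigma\cup\Gamma}{\Gamma\mid\varepsilon\vdash h\syn A}
\and
\inferrule{x{:}_mA\in\Gamma}{\Gamma\mid x\vdash x\syn A}
\and
\inferrule{\Gamma\mid w\vdash R\syn P}{\Gamma\mid w\vdash R\chk P}
\and
\inferrule{w\To w'\\ \Gamma\mid w'\vdash J}{\Gamma\mid w\vdash J}
\and
\inferrule{\Gamma,x{:}A\mid w\vdash N\chk B}
 {\Gamma\mid w\vdash\lambda x.\,N\chk\Pi x{:}A.\,B}
\and
\inferrule{\Gamma\mid w\vdash R\syn\Pi x{:}A.\,B\\
 \Gamma\mid\varepsilon\vdash N\chk A}{\Gamma\mid w\vdash R\,N\syn[N/x]B}
\and
\inferrule{\Gamma,x{:}_mA\mid w\cdot_dx\vdash N\chk B}
 {\Gamma\mid w\vdash\lambda x.\,N\chk A\lolli^d_mB}
\and
\inferrule{\Gamma\mid u\vdash R\syn A\lolli^d_mB\\
 \Gamma\mid v\vdash N\chk A\\ v\ge m}{\Gamma\mid u\cdot_dv\vdash R\,N\syn B}
\and
\inferrule{\Gamma\mid w\vdash N_1\chk A_1\\ \Gamma\mid w\vdash N_2\chk A_2}
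 {\Gamma\mid w\vdash\langle N_1,N_2\rangle\chk A_1\with A_2}
\and
\inferrule{\Gamma\mid w\vdash R\syn A_1\with A_2}
 {\Gamma\mid w\vdash\pi_iR\syn A_i}
\and
\inferrule{ }{\Gamma\mid w\vdash\langle\rangle\chk\top}
\end{mathpar}
\caption{Typing in $\LF(\M)$. Here $h$ is a constant or an unrestricted
variable, and $J$ is a synthesis or checking judgment.}
\label{fig:rules}
\end{figure}

One mode with rules $\{\mathrm E\}$ gives the canonical forms of Linear LF.
Adding a rigid mode below it gives those of Ordered LF. The usual
presentations have a separate abstraction and application for each
implication. We omit these annotations, since in a canonical term the types
determine them. Modes with rules $\{\mathrm W,\mathrm E\}$ and
$\{\mathrm E,\mathrm C\}$ give affine and relevant implication.

The \emph{erasure} $|\cdot|$ forgets modes and replaces $\lolli^d_m$ by $\to$,
$\with$ by $\times$, and $\top$ by the unit type. It takes derivations of
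$\LF(\M)$ to derivations of LF. Our question is whether sorts can recover what
erasure forgets.

\section{Interpretation}\label{sec:interp}

\subsection{Overview}

The translation is parameterized by an algebra of resources.

\begin{defi}[Frames]
A \emph{frame} for $\M$ is a monoid $F$ with a preorder $\To$ and submonoids
$F_m$, for $m\in\M$, such that:
\begin{enumerate}
\item multiplication is monotone in both arguments;
\item $F_n\subseteq F_m$ whenever $n\ge m$;
\item each rule in $\sigma(m)$ holds for all $x\in F_m$ and $u,v,t\in F$.
\end{enumerate}
\end{defi}

Fix a finite frame. For each $p\in F$ we translate a type $A$ to a sort
$\tr A_p$, to be read as ``an $A$ built from resources $p$''.
\begin{align*}
\tr{a\,N_1\ldots N_k}_p&=a_p\,N_1\ldots N_k &
\tr{A\with B}_p&=\tr A_p\times\tr B_p\\
\tr{\Pi x{:}A.\,B}_p&=\Pi x{::}\tr A_1.\,\tr B_p &
\tr\top_p&=\top\\
\tr{A\lolli^d_mB}_p&=\textstyle\bigwedge_{q\in F_m}
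 \bigl(\tr A_q\to\tr B_{p\cdot_dq}\bigr)
\end{align*}
Kinds become classes, by $\tr{\mathsf{type}}=\mathsf{sort}$ and
$\tr{\Pi x{:}A.\,K}=\Pi x{::}\tr A_1.\,\tr K$. The translation never touches a
term, so it commutes with hereditary substitution:
$[N/x]\tr B_p=\tr{[N/x]B}_p$, and likewise for kinds.

The signature $\tr\Sigma$ extends $|\Sigma|$ as follows. After the declaration
coming from $a{:}K$ we declare $a_p\sqsubset a::\tr K$ for each $p\in F$, and
$a_q\le a_p$ whenever $p\To q$. After the declaration coming from $c{:}A$ we
declare $c::\tr A_1$. If repeated subexpressions are shared, this enlarges
$\Sigma$ by a factor that depends only on $F$.

A \emph{valuation} $\rho$ maps resource variables to $F$, and extends
multiplicatively to words. It is \emph{admissible} if
$\rho(x)\in F_{\mode(x)}$ for all $x$. The context $\tr\Gamma_\rho$ gives
$x{:}A$ the sort $\tr A_1$, and gives $x{:}_mA$ the sort $\tr A_{\rho(x)}$. We
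omit $\rho$ when $\Gamma$ is unrestricted.

We aim to construct a finite frame for which, in every unrestricted context,
\[
\Gamma\mid\varepsilon\vdash N\chk A
\quad\text{if and only if}\quad
\tr\Gamma\vdash N\chk\tr A_1
\]
whenever $N$ has type $|A|$ in LF. Theorem~\ref{thm:correct} below proves this
together with a version for free resource variables.

\subsection{Skeletons}

We first separate the question from the dependent types. A \emph{skeleton}
records only how a term routes its resources.
\[
\varphi,\psi ::= \one\mid x\mid\varphi\cdot\psi\mid\varphi\with\psi\mid\top
 \mid{!}\varphi\mid{!}_m\varphi\mid\lambda^d_mx.\,\varphi
\]
Suppose that $|\Gamma|\vdash N\chk|A|$ in LF. The rules of
Figure~\ref{fig:rules}, with the words ignored, are LF's rules on decorated
types. They assign to each subterm of $N$ a unique type of $\LF(\M)$, whose
erasure is its LF type. Using these types we define $\sk(N)$.
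\[
\begin{array}{lll}
\sk(h)=\one & \sk(x)=x & \text{($x$ a resource variable)}\\
\sk(\lambda x.\,N)=\sk(N) & \sk(R\,N)=\sk(R)\cdot{!}\,\sk(N)
 &\text{(at $\Pi$)}\\
\sk(\lambda x.\,N)=\lambda^d_mx.\,\sk(N) &
 \sk(R\,N)=\sk(R)\cdot_d{!}_m\,\sk(N) &\text{(at $\lolli^d_m$)}\\
\sk(\langle N_1,N_2\rangle)=\sk(N_1)\with\sk(N_2)\quad &
 \sk(\pi_iR)=\sk(R) & \sk(\langle\rangle)=\top
\end{array}
\]
For an element $p$ of a frame and any valuation $\rho$, we define
$p\models_\rho\varphi$ by recursion on $\varphi$.
\[
\begin{array}{lcl}
p\models_\rho\one &\text{iff}& p\To1\\
p\models_\rho x &\text{iff}& p\To\rho(x)\\
p\models_\rho\varphi\cdot\psi &\text{iff}& p\To qr\text{ for some }
 q\models_\rho\varphi\text{ and }r\models_\rho\psi\\
p\models_\rho\varphi\with\psi &\text{iff}& p\models_\rho\varphi\text{ and }
 p\models_\rho\psi\\
p\models_\rho\top && \text{always}\\
p\models_\rho{!}\varphi &\text{iff}& p\To1\text{ and }1\models_\rho\varphi\\
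p\models_\rho{!}_m\varphi &\text{iff}& p\To q\text{ for some }q\in F_m
 \text{ with }q\models_\rho\varphi\\
p\models_\rho\lambda^d_mx.\,\varphi &\text{iff}&
 p\cdot_dq\models_{\rho[x\mapsto q]}\varphi\text{ for all }q\in F_m
\end{array}
\]
This depends only on the values of $\rho$ on the free variables
$\FV(\varphi)$.

For a word $w$ of variables we define $w\Vdash\varphi$ by the same clauses,
reading $\varepsilon$ for $1$, $x$ for $\rho(x)$, and $q\ge m$ for
$q\in F_m$. The exception is the last clause, which becomes
\[
w\Vdash\lambda^d_mx.\,\varphi\quad\text{iff}\quad w\cdot_dx\Vdash\varphi,
\qquad\text{where $x$ is fresh and has mode $m$.}
\]
By induction on skeletons, both relations are \emph{closed backward}: if
$p\To q$ and $q$ satisfies $\varphi$, then so does $p$.

\begin{lem}[Skeletons]\label{lem:skeleton}
Suppose $|\Gamma|\vdash N\chk|A|$. Then:
\begin{enumerate}
\item $\Gamma\mid w\vdash N\chk A$ if and only if $w\Vdash\sk(N)$.
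\item For any finite frame and any valuation,
 $\tr\Gamma_\rho\vdash N\chk\tr A_p$ if and only if $p\models_\rho\sk(N)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1) we use induction on terms, together with the same statement for
synthesis. A derivation ends with the one rule appropriate to the term and the
judgment, followed by structural steps. The clauses for heads and applications
say exactly this. In the other cases the structural steps are absorbed by
backward closure.

For (2), the \emph{conjuncts} of a sort are the sort itself and, if it is an
intersection, the conjuncts of its components. We use induction on terms,
together with two claims about an atomic term $R$ of type $A$:
\begin{enumerate}
\item[(a)] if $p\models_\rho\sk(R)$, then $R\syn\tr A_q$ for some $q$ with
 $p\To q$;
\item[(b)] if $R\syn S$, then $S$ is a conjunct of $\tr A_q$ for some
 $q\models_\rho\sk(R)$.
\end{enumerate}
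For a constant or variable, take $q=1$ or $q=\rho(x)$.

Consider $R\,N$, where $R$ has type $A\lolli^d_mB$. In (a) we have
$p\To p'\cdot_dr$ with $p'\models_\rho\sk(R)$, $r\in F_m$, and
$r\models_\rho\sk(N)$. By induction, $N\chk\tr A_r$ and
$R\syn\tr{A\lolli^d_mB}_q$ for some $q$ with $p'\To q$. Selecting the conjunct
for $r$ gives $R\,N\syn\tr B_{q\cdot_dr}$, and $p\To q\cdot_dr$.

In (b), the derivation ends with an application followed by intersection
eliminations. By induction, the function sort it uses is
$\tr A_r\to\tr B_{q\cdot_dr}$ for some $q\models_\rho\sk(R)$ and $r\in F_m$.
The premise $N\chk\tr A_r$ gives $r\models_\rho\sk(N)$. Hence
$q\cdot_dr\models_\rho\sk(R\,N)$, and $S$ is a conjunct of
$\tr B_{q\cdot_dr}$.

Application at a $\Pi$-type is the same argument with $r=1$, using
$[N/x]\tr B_q=\tr{[N/x]B}_q$. A projection leaves $q$ and the skeleton
unchanged.

We turn to checking. At an atomic type, $\tr P_q\le\tr P_p$ holds exactly when
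$p\To q$, so (2) follows from (a), (b), and backward closure. By inversion,
$\lambda x.\,N$ checks against $\tr{A\lolli^d_mB}_p$ exactly when, for every
$q\in F_m$, the body checks against $\tr B_{p\cdot_dq}$ under
$x{::}\tr A_q$. By induction this is the clause for $\lambda^d_m$.
Unrestricted abstractions and pairs follow by inversion and induction, and for
$\langle\rangle$ both sides of (2) are true.
\end{proof}

One half of correctness holds in every frame.

\begin{lem}[Soundness]\label{lem:sound}
If $w\Vdash\varphi$ and $\rho$ is admissible, then
$\rho(w)\models_\rho\varphi$.
\end{lem}

\begin{proof}
By induction on $\varphi$. The frame axioms ensure that $w\To w'$ implies
$\rho(w)\To\rho(w')$, and that $v\ge m$ implies $\rho(v)\in F_m$. This handles
every case except $\lambda^d_mx.\,\psi$. There, each $q\in F_m$ gives an
admissible valuation $\rho[x\mapsto q]$. Since $x$ is fresh, it sends
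$w\cdot_dx$ to $\rho(w)\cdot_dq$, and the induction hypothesis applies.
\end{proof}

\subsection{A Finite Frame}\label{sec:frame}

For the rest of this section we assume that \emph{every mode with contraction
has exchange}. An immobile mode then has at most weakening.

We use an alphabet of marks $\mL$, $\mR$, and $\mZ_n$ for $n\in\M$. The mark
$\mZ_n$ identifies the variable under test. The marks $\mL$ and $\mR$ stand
for immobile variables to its left and right. Let $T_n$ consist of the words
$s$ over $\{\mL,\mR,\mZ_n\}$ such that:
\begin{itemize}
\item if $\mZ_n$ does not occur in $s$, then $\mathrm W\in\sigma(n)$;
\item if $\mZ_n$ occurs more than once, then $\mathrm C\in\sigma(n)$;
\item if $\mZ_n$ occurs once and $n$ is immobile, then
 $s\in\mL^*\mZ_n\mR^*$.
\end{itemize}
Let $\mathcal L$ consist of the languages $\mL^*$, $\mR^*$, $\{\mL,\mR\}^*$,
and all the $T_n$. For words of marks, define
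\[
s\To t\quad\text{iff}\quad
\text{for all $X\in\mathcal L$ and all words $u,v$,\ \ $usv\in X$ implies
$utv\in X$.}
\]
This is a preorder for which concatenation is monotone. Its associated
equivalence is the intersection of the syntactic congruences of finitely many
regular languages, so it has finitely many classes. Let $F$ be the quotient
monoid. Let $F_m$ be generated by the $\mZ_n$ with $n\ge m$, together with
$\mL$ and $\mR$ if $m$ is immobile.

\begin{lem}
$F$ is a finite frame for $\M$.
\end{lem}

\begin{proof}
If $n\ge m$ and $n$ is immobile then so is $m$, which gives
$F_n\subseteq F_m$. A block of letters can be deleted, moved, or copied one
letter at a time, so it suffices to check the rules of $\sigma(m)$ on the
generators of $F_m$.

Consider $\mZ_n$ with $n\ge m$. The only language of $\mathcal L$ in which it
appears is $T_n$. This is closed under applying the rules of
$\sigma(n)\supseteq\sigma(m)$ to $\mZ_n$, because the third condition on $T_n$
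is vacuous when $n$ has exchange or contraction. If $\mL$ and $\mR$ are among
the generators, the only possible rule is weakening, and deleting either mark
preserves every language of $\mathcal L$.
\end{proof}

Each language of $\mathcal L$ is a union of classes, so we regard it as a
subset of $F$. If $p$ belongs to one of them and $p\To q$, then so does $q$.
For a word over $\{\mL,\mR,\mZ_n\}$, containing $\mZ_n$ means lying outside
$\{\mL,\mR\}^*$, so this too depends only on the class. We will use the
following immediate properties of $T_n$.
\begin{enumerate}
\item[(T1)] If $p\in T_n$, then $\mL p\in T_n$ and $p\mR\in T_n$.
\item[(T2)] If $p_1p_2\in T_n$, then each $p_i$ either contains $\mZ_n$ and
 lies in $T_n$, or lies in $\{\mL,\mR\}^*$.
\item[(T3)] Let $n$ be immobile and $p_1p_2\in T_n$. If $p_1$ contains
 $\mZ_n$, then $p_2\in\mR^*$. If $p_2$ contains $\mZ_n$, then $p_1\in\mL^*$.
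\end{enumerate}

\begin{lem}[Occurrence]\label{lem:occ}
Suppose $p\models_\rho\varphi$.
\begin{enumerate}
\item Let $X$ be $\mL^*$, $\mR^*$, or $\{\mL,\mR\}^*$. If $p\in X$, then
 $\rho(x)\in X$ for every $x\in\FV(\varphi)$.
\item Suppose that $\top$ does not occur in $\varphi$ and $n$ is not
 weakenable. If $p\in T_n$, then $\rho(x)\notin\{\mL,\mR\}^*$ for some
 $x\in\FV(\varphi)$.
\end{enumerate}
\end{lem}

\begin{proof}
Both parts are by induction on $\varphi$, choosing $q=1$ at each binder. For
(1), $X$ contains $1$ and is closed under $\To$ and under taking factors. For
(2), $T_n$ is disjoint from $\{\mL,\mR\}^*$. This rules out the cases $\one$
and ${!}\psi$ and proves the case of a variable. In a product, one factor lies
in $T_n$ by (T2). At a binder, the variable given by induction is not the
bound one, whose value is $1$. The cases $\with$ and ${!}_m$ follow directly
by induction.
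\end{proof}

\subsection{Correctness}

We use three kinds of valuation. The valuation $\rho_\mL$ sends immobile
variables to $\mL$ and mobile ones to $1$, and $\rho_\mR$ is defined likewise.
Given a word $w$ without repetitions, a variable $z$ in $w$, and a mode $n$,
the valuation $\rho_{w,z,n}$ sends $z$ to $\mZ_n$. It agrees with $\rho_\mL$
on the variables before $z$ in $w$, and with $\rho_\mR$ on those after $z$.

\begin{defi}[Passing]
A word $w$ \emph{passes} $\varphi$ if it has no repetitions, contains
$\FV(\varphi)$, and satisfies two conditions:
\begin{enumerate}
\item[(i)] $p\models_{\rho_\mL}\varphi$ for some $p\in\mL^*$, and
 $p\models_{\rho_\mR}\varphi$ for some $p\in\mR^*$;
\item[(ii)] each $z$ in $w$ has a \emph{witness}: a mode $n\le\mode(z)$ and an
 element $p\in T_n$ such that $p\models_{\rho_{w,z,n}}\varphi$.
\end{enumerate}
\end{defi}

Condition (i) prepares the tests for variables that are not yet bound. In
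condition (ii), every rule available at $n$ is available to $z$, and $n$ is
immobile if $z$ is. We allow $n$ to be smaller than $\mode(z)$ so that one
variable can borrow the witness of another.

The next lemma is the main step. Different tests may divide the resources in
different ways, and we must assemble a single division from them.

\begin{lem}[Locality]\label{lem:local}
Suppose that the rigid modes are totally ordered, or that $\top$ does not
occur in $\varphi$. If $w$ passes $\varphi$, then $w\Vdash\varphi$.
\end{lem}

\begin{proof}
By induction on $\varphi$. Note that if $w'$ is a subsequence of $w$
containing $z$, then $\rho_{w',z,n}$ is a restriction of $\rho_{w,z,n}$.

\case{$\top$ or $\psi_1\with\psi_2$}
The first is trivial. In the second, $w$ passes both components.

\case{$\one$ or $x$}
Let $z$ be in $w$, with $z\ne x$ in the second case, and let $(n,p)$ be its
witness. Then $p\To q$ for some $q\in\{1,\mL,\mR\}$. Thus $q\in T_n$, and $z$
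is weakenable. Deleting all such $z$ gives $w\To\varepsilon$ or $w\To x$,
respectively.

\case{${!}\psi$}
As before, $w\To\varepsilon$. For each $z$ we also have
$1\models_{\rho_{w,z,n}}\psi$, so $z\notin\FV(\psi)$ by
Lemma~\ref{lem:occ}(1). Hence $\psi$ is closed. By (i) it is satisfied by $1$,
so $\varepsilon$ passes $\psi$, and $\varepsilon\Vdash\psi$ by induction.

\case{${!}_m\psi$}
The witness of $z$ gives $q\in F_m\cap T_n$ with
$q\models_{\rho_{w,z,n}}\psi$. If $q$ contains $\mZ_n$, then $\mZ_n$ is one of
the generators of $F_m$, so $\mode(z)\ge n\ge m$. In this case we keep $z$,
with witness $(n,q)$. Otherwise $z$ is weakenable, and it is not free in
$\psi$ by Lemma~\ref{lem:occ}(1). In this case we delete it. The remaining
word $w'$ satisfies $w\To w'$ and $w'\ge m$. Condition (i) holds for $\psi$
because $\mL^*$ and $\mR^*$ are closed under $\To$. So $w'$ passes $\psi$, and
$w'\Vdash\psi$ by induction.

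\case{$\lambda^d_mx.\,\psi$}
By symmetry we may assume $d=\triangleright$. It suffices to show that $wx$
passes $\psi$. We obtain each requirement by choosing $q\in F_m$ in the clause
for the binder. For (i), choose $\rho_\mL(x)$ and $\rho_\mR(x)$, respectively.
For an old variable with witness $(n,p)$, choose $q=\rho_\mR(x)$. Then
$(n,pq)$ is a witness by (T1). For $x$ itself, take the element $p\in\mL^*$
provided by (i) and choose $q=\mZ_m$. Then $p\mZ_m\in T_m$, and
$\rho_\mL[x\mapsto\mZ_m]$ agrees with $\rho_{wx,x,m}$.

\case{$\psi_1\cdot\psi_2$}
The witness of each $z$ provides a triple $(n,p_1,p_2)$ such that
\[
n\le\mode(z),\qquad p_1p_2\in T_n,\qquad
p_i\models_{\rho_{w,z,n}}\psi_i\quad(i=1,2).\tag{$*$}
\]
Call $z$ \emph{floating} if it is rigid, is not free in $\varphi$, comes after
every immobile free variable of $\psi_1$, and comes before every immobile free
variable of $\psi_2$.

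We first arrange that all floating variables have the same triple. If $\top$
does not occur in $\varphi$, there are none, by Lemma~\ref{lem:occ}(2).
Otherwise the rigid modes are totally ordered. If any variable is floating,
choose one of least mode. For floating $z$, the restriction of $\rho_{w,z,n}$
to $\FV(\varphi)$ depends on neither $z$ nor $n$. So the triple of the chosen
variable satisfies $(*)$ for every floating variable, and we use it for all of
them.

Next we decide where each variable goes. Put
\[
I(z)=\begin{cases}
\{\,i : z\in\FV(\psi_i)\,\}&\text{if $z$ is weakenable,}\\
\{\,i : p_i\text{ contains }\mZ_n\,\}&\text{otherwise.}
\end{cases}
\]
By (T2) and Lemma~\ref{lem:occ}(1), in both cases
\[
z\in\FV(\psi_i)\quad\Longrightarrow\quad i\in I(z)\quad\Longrightarrow\quad
p_i\text{ contains }\mZ_n\text{ and lies in }T_n.
\]
Let $w_i$ be the subsequence of $w$ consisting of the $z$ with $i\in I(z)$. It
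contains $\FV(\psi_i)$, and its variables have witnesses $(n,p_i)$. Condition
(i) holds for $\psi_i$ because $\mL^*$ and $\mR^*$ are closed under $\To$ and
under taking factors. So $w_i$ passes $\psi_i$, and $w_i\Vdash\psi_i$ by
induction.

It remains to show that $w\To w_1w_2$. Since $p_1p_2\in T_n$, a variable with
$I(z)=\emptyset$ is weakenable, and a variable with $I(z)=\{1,2\}$ admits
contraction and is therefore mobile. After deleting the former and copying the
latter, we can put all mobile variables wherever we like. So we need only
check that the remaining immobile variables are already in the right order.

Suppose not. Then there are immobile variables $y$ and $z$, with $y$ before
$z$ in $w$, such that $I(y)=\{2\}$ and $I(z)=\{1\}$. By (T3), the triple of
$z$ has $p_2\in\mR^*$. By Lemma~\ref{lem:occ}(1), every immobile free variable
of $\psi_2$ therefore comes after $z$. Symmetrically, every immobile free
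variable of $\psi_1$ comes before $y$. It follows that neither $y$ nor $z$ is
free in $\varphi$. Neither is weakenable, since $I(y)$ and $I(z)$ are
nonempty. So both are rigid, and hence floating. But then they have the same
triple, and $I(y)=I(z)$, a contradiction.
\end{proof}

\begin{thm}[Correctness]\label{thm:correct}
Suppose that every mode with contraction has exchange. Suppose also that the
rigid modes are totally ordered, or that $\top$ does not occur in $\Sigma$,
$\Gamma$, or $A$. Let $F$ be the frame of Section~\ref{sec:frame}. Let $w$
list the resource variables of $\Gamma$ without repetition, in any order, and
let $|\Gamma|\vdash N\chk|A|$. Then
\[
\Gamma\mid w\vdash N\chk A\quad\text{if and only if}\quad
\tr\Gamma_\rho\vdash N\chk\tr A_{\rho(w)}\text{ for every admissible }\rho.
\]
In particular, if $\Gamma$ is unrestricted, then
$\Gamma\mid\varepsilon\vdash N\chk A$ if and only if
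$\tr\Gamma\vdash N\chk\tr A_1$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:skeleton} turns both sides into statements about $\sk(N)$. The
forward direction is then Lemma~\ref{lem:sound}. For the converse, the
valuations $\rho_\mL$, $\rho_\mR$, and $\rho_{w,z,\mode(z)}$ are admissible,
and they send $w$ into $\mL^*$, $\mR^*$, and $T_{\mode(z)}$, respectively. So
$w$ passes $\sk(N)$, and Lemma~\ref{lem:local} applies.
\end{proof}

Since the indices of types are terms, the theorem also reduces the checking of
whole signatures to LFR.

\begin{cor}[Formation]\label{cor:form}
Assume the hypotheses of Theorem~\ref{thm:correct} on modes and on $\top$, and
let $|\Sigma|$ be well formed in LF. Then $\Sigma$ is well formed in $\LF(\M)$
if and only if $\tr\Sigma$ is well formed in LFR. The same holds for
unrestricted contexts $\Gamma$ and $\tr\Gamma$, for kinds $K$ and
$\tr K\sqsubset|K|$, and for types $A$ and $\tr A_p\sqsubset|A|$, with any
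$p$.
\end{cor}

\begin{proof}
By induction on declarations, kinds, and types. For an atomic type, the two
systems require the successive indices to satisfy
$\Gamma\mid\varepsilon\vdash N_i\chk A_i$ and
$\tr\Gamma\vdash N_i\chk\tr{A_i}_1$, respectively. These are equivalent by
Theorem~\ref{thm:correct}. The other formation rules are componentwise. For an
implication we use that $F_m$ is nonempty, and that an unused hypothesis has
no effect on sort checking. The declarations $a_q\le a_p$ are legal because
all the $a_p$ refine the same family and have the same class.
\end{proof}

The interpretation is the identity on terms, and substitution is the same
operation on both sides. The substructural substitution principle can
therefore be read off from that of LFR. We state this for the fragment without
$\with$ and $\top$, to which the published metatheory applies as it stands.

\begin{cor}[Substitution]
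Suppose that every mode with contraction has exchange, and that the signature,
contexts, and types are well formed and free of $\with$ and $\top$. Let $uwv$
list the resource variables of $\Gamma$ without repetition, with $w\ge m$. If
$\Gamma\mid w\vdash M\chk A$ and $\Gamma,x{:}_mA\mid uxv\vdash N\chk B$, then
$\Gamma\mid uwv\vdash[M/x]N\chk B$.
\end{cor}

\begin{proof}
If $\rho$ is admissible, then so is $\rho[x\mapsto\rho(w)]$. By
Lemmas~\ref{lem:skeleton} and~\ref{lem:sound},
\[
\tr\Gamma_\rho\vdash M\chk\tr A_{\rho(w)}\qquad\text{and}\qquad
\tr\Gamma_\rho,\,x{::}\tr A_{\rho(w)}\vdash N\chk\tr B_{\rho(uwv)}.
\]
The Substitution Theorem of \cite{LP10} says that, for well-formed contexts
and sorts and well-typed terms, $\Gamma\vdash M\chk S$ and
$\Gamma,x{::}S\vdash N\chk T$ imply that $[M/x]N$ and $[M/x]T$ are defined and
$\Gamma\vdash[M/x]N\chk[M/x]T$. Our sorts are well formed by
Corollary~\ref{cor:form}, and $x$ does not occur in $B$. So $[M/x]N$ checks
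against $\tr B_{\rho(uwv)}$. It has type $|B|$ by substitution in LF, and
Theorem~\ref{thm:correct} gives the result.
\end{proof}

\section{Limits of Refinement}\label{sec:limits}

We now show that the two conditions on modes are necessary for definability by
any sorts at all. The reason is that a fixed signature cannot count the
repetitions of a context, however many variables that context mentions.

Let $o$ be a type constant of kind $\mathsf{type}$. A \emph{chain} is a
composite of one-hole contexts $c\,M\,[\cdot]$, where $c$ is a constant of a
type $A\to o\to o$. A \emph{prefix} is a composite of one-hole contexts
$c\,(\lambda x.\,[\cdot])$, where $c$ is a constant of type $(o\to o)\to o$.

\begin{lem}[Pumping]\label{lem:pump}
For every well-formed LFR signature declaring $o$ there is $e\ge1$ with the
following property. If $D$ is a prefix, $C$ is a chain, and $D[C[t]]$ is a
closed term of type $o$, then $D[C^e[t]]$ and $D[C^{2e}[t]]$ check against the
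same sorts refining $o$.
\end{lem}

\begin{proof}
Let $k$ be the number of sort constants refining $o$, and let $e=(2^k)!$.
These constants take no indices, and every sort refining $o$ is built from
them by $\wedge$ and $\top$. So the sorts of a term $t'$ of type $o$ in a
context $\Gamma$ are determined by the set $V_\Gamma(t')$ of sort constants
against which it checks.

A derivation for $c\,M\,t'$ uses $t'$ only in premises
$\Gamma\vdash t'\chk S$ with $S\sqsubset o$. Hence
$V_\Gamma(C[t'])=f(V_\Gamma(t'))$ for a function $f$, depending on $C$ and
$\Gamma$, on a set of size $2^k$. Any such function satisfies $f^e=f^{2e}$. So
$C^e[t]$ and $C^{2e}[t]$ have the same sorts under every assignment of sorts
to their free variables.

This relation between two terms is preserved by each context
$c\,(\lambda x.\,[\cdot])$. Indeed, a derivation for $c\,(\lambda x.\,t')$
uses $t'$ only in premises $\Gamma,x{::}S\vdash t'\chk T$ with
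$S,T\sqsubset o$.
\end{proof}

\begin{thm}[Classification]\label{thm:class}
For a mode system $\M$, the following are equivalent.
\begin{enumerate}
\item Every mode with contraction has exchange, and the rigid modes are
 totally ordered.
\item There is a finite frame with the following property. For every
 well-formed signature $\Sigma$, unrestricted context $\Gamma$, and type $A$
 of $\LF(\M)$, the translations are well formed, and every $N$ with
 $|\Gamma|\vdash N\chk|A|$ satisfies
 \[
 \Gamma\mid\varepsilon\vdash N\chk A\quad\text{if and only if}\quad
 \tr\Gamma\vdash N\chk\tr A_1.
 \]
\item For every well-formed signature $\Sigma$ and closed type $A$ of
 $\LF(\M)$, the set of closed terms of type $A$, regarded as terms of type
 $|A|$ over $|\Sigma|$, is definable by a sort.
\end{enumerate}
For the framework without $\top$, with or without $\with$, the same
equivalence holds when the condition on rigid modes is removed from (1).
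\end{thm}

\begin{proof}
Theorem~\ref{thm:correct} and Corollary~\ref{cor:form} show that (1) implies
(2), and (3) follows from (2) by taking $\Gamma$ empty. We show that (3) fails
if either condition in (1) fails.

In each case we give a signature with a constant $\id{nil}:o$, prefixes $D_i$,
and chains $C_i$ such that, for $i,j\ge1$,
\[
D_i[C_i^{\,j}[\id{nil}]]\text{ has type $o$ in }\LF(\M)
\quad\text{if and only if}\quad j\ge i.
\]
All of these terms will have type $o$ in LF. Given any LFR signature, take $e$
from Lemma~\ref{lem:pump} and put $i=2e$. The terms for $j=e$ and $j=2e$ then
have the same sorts, although only the second is well typed in $\LF(\M)$. All
implications below have direction $\triangleright$.

\smallskip\noindent\emph{Contraction without exchange.}
Such a mode $m$ has $\sigma(m)=\{\mathrm C\}$. Declare
\[
\id{lam}:(o\lolli_mo)\lolli_mo,\qquad \id{cons}:o\lolli_mo\lolli_mo,
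\]
and let
\[
D_i=\id{lam}\,(\lambda x_1.\cdots\id{lam}\,(\lambda x_i.\,[\cdot])),\qquad
C_i=\id{cons}\;x_i\,(\cdots(\id{cons}\;x_1\,[\cdot])).
\]
By Lemma~\ref{lem:skeleton}(1), the term is well typed exactly when
$x_1\cdots x_i\To(x_i\cdots x_1)^j$. Contraction inserts a copy of an existing
letter at an arbitrary position. So this holds exactly when $x_1\cdots x_i$ is
a subsequence of $(x_i\cdots x_1)^j$. An increasing subsequence takes at most
one letter from each of the $j$ blocks, and may take any one. The condition is
therefore $j\ge i$. This example uses neither $\with$ nor $\top$.

\smallskip\noindent\emph{Incomparable rigid modes.}
Let $m$ and $n$ be such modes. For $k\in\{m,n\}$, declare
\[
\id{lam}_k:(o\lolli_ko)\lolli_0o,\qquad \id{eat}_k:\top\lolli_ko\lolli_0o.
\]
Let $D_i$ bind $x_1,y_1,\ldots,x_i,y_i$ in this order, using $\id{lam}_m$ for
the $x$'s and $\id{lam}_n$ for the $y$'s. Let
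\[
C_i=\id{eat}_m\,\langle\rangle\,(\id{eat}_n\,\langle\rangle\,[\cdot]).
\]
No structural rule applies to these variables. Since $m$ and $n$ are
incomparable, $\id{eat}_m\,\langle\rangle$ can consume exactly the words of
$x$'s, and $\id{eat}_n\,\langle\rangle$ exactly the words of $y$'s. So the
term is well typed exactly when $x_1y_1\cdots x_iy_i$ can be cut into $2j$
consecutive pieces, possibly empty, which consist alternately of $x$'s and of
$y$'s. Again the condition is $j\ge i$.
\end{proof}

In particular, of the seven possible systems with a single mode, all are
definable by sorts except the one with contraction alone.

\section{Bunched Implications}\label{sec:bunched}

The logic of bunched implications \cite{OP99} lies outside the preceding
family because its contexts are trees. Here the resources of a term form a
\emph{bunch}
\[
\Delta ::= x\mid\emptyset_{\mathrm m}\mid\emptyset_{\mathrm a}\mid
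 (\Delta,\Delta)\mid(\Delta;\Delta).
\]
The relation $\To$ is now the least preorder, compatible with both
constructors, that includes the following steps. The comma and the semicolon
satisfy the commutative monoid laws in both directions, with units
$\emptyset_{\mathrm m}$ and $\emptyset_{\mathrm a}$. In addition,
$\Delta\To\emptyset_{\mathrm a}$ and $\Delta\To(\Delta;\Delta)$.

The framework $\LF(\mathrm{BI})$ has two implications $A\wand B$ and
$A\supset B$ in place of the $\lolli^d_m$. Its rules are those of
Figure~\ref{fig:rules}, with $\emptyset_{\mathrm m}$ for $\varepsilon$, the
comma for $\cdot_d$, and $\wand$ for $\lolli^d_m$, and with no condition on
modes. There are two further rules, in which $x$ is a resource variable.
\begin{mathpar}
\inferrule{\Gamma,x{:}A\mid(\Delta;x)\vdash N\chk B}
 {\Gamma\mid\Delta\vdash\lambda x.\,N\chk A\supset B}
\and
\inferrule{\Gamma\mid\Delta\vdash R\syn A\supset B\\
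 \Gamma\mid\Delta\vdash N\chk A}{\Gamma\mid\Delta\vdash R\,N\syn B}
\end{mathpar}
These are the function types of the $\alpha\lambda$-calculus \cite{OHe03}. As
before, types depend on unrestricted variables only.

Let $F=\{1,\mY,\mZ,\bot\}$ be the commutative monoid in which the product of
any two elements other than $1$ is $\bot$. Let $\To$ be the least preorder
with $\mY\To1$ and $\bot\To p$ for all $p$. Multiplication is monotone. We
translate the implications by the clauses of the resource semantics of
\cite{OP99}, and everything else as before.
\[
\tr{A\wand B}_p=\bigwedge_{q\in F}\bigl(\tr A_q\to\tr B_{pq}\bigr)
\qquad\quad
\tr{A\supset B}_p=\bigwedge_{q\To p}\bigl(\tr A_q\to\tr B_q\bigr)
\]

At $\wand$, the skeletons of abstraction and application are
$\lambda x.\,\sk(N)$ and $\sk(R)\cdot\sk(N)$. The clauses for $\lambda$ are
the earlier ones, with $q$ ranging over all of $F$. At $\supset$, the
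skeletons are $\alpha x.\,\sk(N)$ and $\sk(R)\with\sk(N)$, where
\begin{align*}
\Delta\Vdash\alpha x.\,\varphi&\quad\text{iff}\quad(\Delta;x)\Vdash\varphi,\\
p\models_\rho\alpha x.\,\varphi&\quad\text{iff}\quad
 q\models_{\rho[x\mapsto q]}\varphi\text{ for all }q\To p.
\end{align*}
Backward closure and Lemma~\ref{lem:skeleton} continue to hold. The only new
argument is for application at $\supset$. In claim (a), we have
$N\chk\tr A_p$ and $R\syn\tr{A\supset B}_q$ with $p\To q$, and we select the
conjunct $\tr A_p\to\tr B_p$. In claim (b), the conjunct used is
$\tr A_r\to\tr B_r$, with $r\To q$ and $q\models_\rho\sk(R)$. Then $r$
satisfies both $\sk(R)$ and $\sk(N)$.

\begin{lem}[Bunched Soundness]\label{lem:bsound}
Regard a bunch as a skeleton, reading $\emptyset_{\mathrm m}$,
$\emptyset_{\mathrm a}$, comma, and semicolon as $\one$, $\top$, $\cdot$, and
$\with$. If $\Delta\Vdash\varphi$ and $p\models_\rho\Delta$, then
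$p\models_\rho\varphi$.
\end{lem}

\begin{proof}
If $\Delta\To\Delta'$ and $p\models_\rho\Delta$, then $p\models_\rho\Delta'$.
This is checked on the generating steps, using backward closure and the
commutative monoid laws of $F$. The lemma follows by induction on $\varphi$.
At the binders we use that, under $\rho[x\mapsto q]$, the element $pq$
satisfies $(\Delta,x)$, and that $q$ satisfies $(\Delta;x)$ if $q\To p$.
\end{proof}

For completeness we again test one variable at a time. The new point is that a
variable bound by $\alpha$ shares the resources present when it is bound. It
therefore inherits the mark of the variable under test.

\begin{lem}[Bunched Locality]\label{lem:blocal}
If $\varphi$ is closed and $1\models\varphi$, then
$\emptyset_{\mathrm m}\Vdash\varphi$.
\end{lem}

\begin{proof}
Call a variable \emph{multiplicative} or \emph{additive} according as it is
bound by $\lambda$ or by $\alpha$. Its mark $\mu(x)$ is $\mZ$ in the first
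case and $\mY$ in the second. A word $w$ without repetitions determines a
bunch $b(w)$. We put $b(\varepsilon)=\emptyset_{\mathrm m}$, and let $b(wx)$
be $(b(w),x)$ for multiplicative $x$ and $(b(w);x)$ for additive $x$. If $w'$
results from $w$ by deleting additive variables, then $b(w)\To b(w')$.

Let $\rho_0$ be constantly $1$. For $z$ in $w$, let $\rho_{w,z}$ send $z$ and
all later additive variables to $\mu(z)$, and all other variables to $1$. Say
that $w$ \emph{passes} $\varphi$ if it contains $\FV(\varphi)$ and
\[
1\models_{\rho_0}\varphi,\qquad\quad
\mu(z)\models_{\rho_{w,z}}\varphi\quad\text{for every $z$ in $w$.}
\]
We prove by induction on $\varphi$ that if $w$ passes $\varphi$, then
$b(w)\Vdash\varphi$. The lemma is the case $w=\varepsilon$. The set $\{1\}$ is
closed under $\To$ and under taking factors, so the proof of
Lemma~\ref{lem:occ}(1) shows:
\[
\text{if }1\models_\rho\psi,\text{ then }\rho(x)=1\text{ for every }
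x\in\FV(\psi).\tag{$\dagger$}
\]
The cases $\top$ and $\with$ are immediate.

\case{$\one$ or ${!}\psi$}
Every $z$ has $\mu(z)\To1$ and so is additive. Hence
$b(w)\To\emptyset_{\mathrm m}$. In the second case $\psi$ is closed by
$(\dagger)$, so $\varepsilon$ passes $\psi$ and the induction hypothesis
applies.

\case{$x$}
For multiplicative $z$ we have $\mZ\To\rho_{w,z}(x)$. So either $x=z$, or $x$
is additive and later than $z$. If $x$ is multiplicative, it is thus the only
multiplicative variable, and $b(w)\To(\emptyset_{\mathrm m},x)\To x$. If $x$
is additive, all later variables are additive, and $b(w)\To(\Delta;x)\To x$
for some $\Delta$.

\case{$\lambda x.\,\psi$ or $\alpha x.\,\psi$}
We show that $wx$ passes $\psi$. From $1\models_{\rho_0}\varphi$, the choice
$q=1$ gives $1\models_{\rho_0}\psi$, and the choice $q=\mu(x)$ gives the test
for $x$. The latter choice is allowed at $\alpha$ because $\mY\To1$. For an
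old variable $z$, choose $q=1$ at $\lambda$ and $q=\mu(z)$ at $\alpha$.

\case{$\psi_1\cdot\psi_2$}
Deleting additive variables that are not free in $\varphi$ preserves passing,
so we may assume there are none. For each $z$ we have $\mu(z)\To p_1p_2$ with
$p_i\models_{\rho_{w,z}}\psi_i$. If $p_1p_2=1$, then $z$ is additive, and by
$(\dagger)$ it is not free in $\varphi$, which we have excluded. Therefore
$p_1p_2=\mu(z)$. So one factor is $\mu(z)$, say the one with index $i(z)$, and
the other is $1$. By $(\dagger)$, neither $z$ nor any later additive variable
is free on the side other than $i(z)$.

Let $w_i$ consist of the $z$ with $i(z)=i$. It passes $\psi_i$, so
$b(w_i)\Vdash\psi_i$ by induction. An additive variable $x$ is free in
$\varphi$, hence in $\psi_{i(x)}$, and so every earlier $z$ has $i(z)=i(x)$.
Thus the initial part of $w$ up to its last additive variable, if there is
one, goes entirely to one side. The rest of $w$ is multiplicative. The
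commutative monoid laws for the comma now give $b(w)\To(b(w_1),b(w_2))$.
\end{proof}

\begin{thm}[Bunched Correctness]\label{thm:bunched}
In $\LF(\mathrm{BI})$, let $\Gamma$ be unrestricted and let
$|\Gamma|\vdash N\chk|A|$. Then
\[
\Gamma\mid\emptyset_{\mathrm m}\vdash N\chk A\quad\text{if and only if}\quad
\tr\Gamma\vdash N\chk\tr A_1.
\]
Moreover, a signature with a well-formed erasure is well formed if and only if
its translation is.
\end{thm}

\begin{proof}
The skeleton of $N$ is closed, so the first statement follows from
Lemmas~\ref{lem:skeleton}, \ref{lem:bsound}, and~\ref{lem:blocal}. The second
follows from the first as in Corollary~\ref{cor:form}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Lovas and Pfenning argued that refinement types deserve a place in logical
frameworks because they are costly to simulate. Our results give a further
reason. A checker for LFR with products, unchanged, checks the canonical terms
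and signatures of Linear LF, Ordered LF, and the bunched framework of
Section~\ref{sec:bunched}. The division of resources is carried out by the
choice among the components of an intersection. Within the family $\LF(\M)$
there are exactly two obstructions: contraction without exchange, and an
additive unit combined with incomparable rigid modes.

Several questions remain. Roshal and Pfenning \cite{RP26} study an ordered
adjoint logic, with shifts between modes and a finer choice of structural
rules. Our classification does not cover it. Nor have we treated positive
connectives as primitives of the framework. We make no claim that general sort
checking is as efficient as an algorithm designed for linear types.

Finally, the target can say more than the source. The indices of a type family
in Linear LF cannot mention linear variables. A class such as
$\bigwedge_{p,q}(\tr A_p\to\tr B_q\to\tr C_{pq}\to\mathsf{sort})$ describes a
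relation between terms that do use resources, in the manner of Reed's hybrid
kinds \cite{Ree09}. It would be interesting to know how much of the metatheory
of substructural logics can be checked with such classes. Progress on the
sorted unification and coverage problems raised in \cite{LP10} would now bear
on these logics as well.

\begin{thebibliography}{KKNS19}

\bibitem[AMP25]{AMP25}
C.~B. Aberl\'e, Chris Martens, and Frank Pfenning.
Substructural parametricity. arXiv:2503.03153, 2025.

\bibitem[CP02]{CP02}
Iliano Cervesato and Frank Pfenning.
A linear logical framework.
\emph{Information and Computation}, 179(1):19--75, 2002.

\bibitem[Cra10]{Cra10}
Karl Crary.
Higher-order representation of substructural logics.
In \emph{ICFP 2010}, pages 131--142. ACM, 2010.

\bibitem[HHP93]{HHP93}
Robert Harper, Furio Honsell, and Gordon Plotkin.
A framework for defining logics.
\emph{Journal of the ACM}, 40(1):143--184, 1993.

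\bibitem[KKNS19]{KKNS19}
Max Kanovich, Stepan Kuznetsov, Vivek Nigam, and Andre Scedrov.
Subexponentials in non-commutative linear logic.
\emph{Mathematical Structures in Computer Science}, 29(8), 2019.

\bibitem[Loa01]{Loa01}
Ralph Loader.
The undecidability of $\lambda$-definability.
In \emph{Logic, Meaning and Computation: Essays in Memory of Alonzo Church}.
Kluwer, 2001.

\bibitem[LP10]{LP10}
William Lovas and Frank Pfenning.
Refinement types for logical frameworks and their interpretation as proof
irrelevance.
\emph{Logical Methods in Computer Science}, 6(4:5):1--50, 2010.

\bibitem[MN24]{MN24}
Vincent Moreau and L\^e Th\`anh D\~ung Nguy\~{\^e}n.
Syntactically and semantically regular languages of $\lambda$-terms coincide
through logical relations.
In \emph{CSL 2024}. arXiv:2308.00198.

\bibitem[O'H03]{OHe03}
Peter O'Hearn.
On bunched typing.
\emph{Journal of Functional Programming}, 13(4):747--796, 2003.

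\bibitem[OP99]{OP99}
Peter O'Hearn and David Pym.
The logic of bunched implications.
\emph{Bulletin of Symbolic Logic}, 5(2):215--244, 1999.

\bibitem[Pol01]{Pol01}
Jeff Polakow.
\emph{Ordered Linear Logic and Applications}.
PhD thesis, Carnegie Mellon University, 2001.

\bibitem[Ree09]{Ree09}
Jason Reed.
\emph{A Hybrid Logical Framework}.
PhD thesis, Carnegie Mellon University, 2009.

\bibitem[RP26]{RP26}
Sophia Roshal and Frank Pfenning.
Ordered adjoint logic. arXiv:2605.19112, 2026.

\bibitem[Sal09]{Sal09}
Sylvain Salvati.
Recognizability in the simply typed lambda-calculus.
In \emph{WoLLIC 2009}. Springer, 2009.

\bibitem[SKP23]{SKP23}
Chuta Sano, Ryan Kavanagh, and Brigitte Pientka.
Mechanizing session-types using a structural view: enforcing linearity without
linearity. arXiv:2309.12466, 2023.

\bibitem[Urq72]{Urq72}
Alasdair Urquhart.
Semantics for relevant logics.
\emph{Journal of Symbolic Logic}, 37(1):159--169, 1972.

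\bibitem[Urz09]{Urz09}
Pawe{\l} Urzyczyn.
Inhabitation of low-rank intersection types.
In \emph{TLCA 2009}. Springer, 2009.

\end{thebibliography}

\appendix
\section{Rules of LFR}\label{app:rules}

These are the sort checking rules of \cite{LP10}, followed by two rules for
products. They are applied only to terms that are well typed in LF. We write
$Q$ for atomic sorts and omit the LF types that accompany sorts in binders and
contexts.
\begin{mathpar}
\inferrule{c{::}S\in\Sigma}{\Gamma\vdash c\syn S}
\and
\inferrule{x{::}S\in\Gamma}{\Gamma\vdash x\syn S}
\and
\inferrule{\Gamma\vdash R\syn\Pi x{::}S.\,T\\ \Gamma\vdash N\chk S}
 {\Gamma\vdash R\,N\syn[N/x]T}
\and
\inferrule{\Gamma\vdash R\syn S_1\wedge S_2}{\Gamma\vdash R\syn S_i}
\and
\inferrule{\Gamma\vdash R\syn Q'\\ Q'\le Q}{\Gamma\vdash R\chk Q}
\and
\inferrule{\Gamma,x{::}S\vdash N\chk T}
 {\Gamma\vdash\lambda x.\,N\chk\Pi x{::}S.\,T}
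\and
\inferrule{\Gamma\vdash N\chk S_1\\ \Gamma\vdash N\chk S_2}
 {\Gamma\vdash N\chk S_1\wedge S_2}
\and
\inferrule{ }{\Gamma\vdash N\chk\top}
\\
\inferrule{\Gamma\vdash N_1\chk S_1\\ \Gamma\vdash N_2\chk S_2}
 {\Gamma\vdash\langle N_1,N_2\rangle\chk S_1\times S_2}
\and
\inferrule{\Gamma\vdash R\syn S_1\times S_2}{\Gamma\vdash\pi_iR\syn S_i}
\end{mathpar}
The relation $Q'\le Q$ holds when the two sorts have the same indices and
their heads are related by the reflexive, transitive closure of the declared
inclusions.

Given $s\sqsubset a::L$, the sort $s\,N_1\ldots N_k$ refines
$a\,N_1\ldots N_k$ when it synthesizes the class $\mathsf{sort}$. Classes are
synthesized from $L$ by the analogues of the rules for application and
intersection elimination. Function and product sorts refine function and
product types componentwise. An intersection refines $A$ when both components
do, and $\top$ refines every type. Classes refine kinds in the same way. A
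signature may declare $c::S$ when $S$ refines the type of $c$, and
$s\sqsubset a::L$ when $L$ refines the kind of $a$. It may declare
$s_1\le s_2$ when $s_1$ and $s_2$ refine the same family and have the same
class.

\end{document}
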